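# FROM POTENTIAL RESPONSES TO CAUSAL HYPERDIAGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper derives graphical structure from causal assumptions that mention no graph. We consider finitely many finite-valued variables and a set of distributions for their potential responses, with a unique outcome under every intervention. We call the set a *qualitative theory* if it is closed under two operations: monotone combination of independent mechanisms, and monotone rescaling of settings. Latent-variable diagrams and single-world independence models are examples, with or without monotonicity assumptions.

We first show that every qualitative theory has a causal order and a unique *hyperdiagram*, a finite generalization of a causal diagram. The independence and exclusion restrictions of the hyperdiagram imply every polynomial equality that the theory imposes on single-world probabilities. We then consider positive data from any list of studies that record all variables. A causal effect is identified in the theory if and only if two rules of Tian and Pearl derive it from the hyperdiagram. Moreover, every rational function of counterfactual probabilities is either identified or else unidentified on a dense open subset of the theory.

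Finally, we examine the qualitative theories that fit every positive distribution and predict every intervention from it. Their predictions form one family of formulas, which contains the truncated product and the front-door formula. Trials with partial compliance illustrate the limits of these results.

## 1 Introduction

A causal diagram is usually regarded as one way, among many, of stating assumptions. The potential-response framework allows any restriction on the joint distribution of counterfactuals, and some useful restrictions, such as monotonicity, are not expressed by arrows [Imbens 2020]. The completeness theorems for identification [Shpitser & Pearl 2006, Huang & Valtorta 2006] and for equality constraints [Evans 2018] start from a diagram. They leave open whether other kinds of nonparametric knowledge would supply new constraints and new formulas.

[Pearl 1995, Section 6] conjectured, informally, that anyone who judges an assumption about potential responses, such as ignorability, has to rely on the qualitative structure that a diagram displays. To prove a statement of this kind, one needs a definition of "qualitative" that does not refer to graphs. Ours rests on the following idea. If an assumption holds for each of two independent sets of mechanisms, it should still hold when each variable responds to a combination of the two. It should also be indifferent to the scale on which causes are set.

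The aim of this paper is to show that, for finite-valued variables, these two requirements force a finite acyclic structure. That structure settles which single-world equalities follow from the assumptions and which causal effects are identified from positive data. We do not assume a causal order, a factorization, or the existence of latent variables. The assumptions may involve inequalities and cross-world statements, and they need not have a finite description. The result is a precise version of Pearl's conjecture, with one necessary amendment: confounding and parenthood must be attributed to sets of variables, and not only to pairs.

Section 2 reviews potential responses and cumulants. Section 3 defines qualitative theories and shows that, in cumulant coordinates, each is a full-dimensional subset of a linear space. Section 4 extracts the hyperdiagram from this space, and Section 5 solves the identification problem. Section 6 returns to Pearl's transformation formula, and Section 7 treats partial compliance. Three derivations are deferred to the appendices.

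## 2 Potential Responses and Cumulants: A Review

Let $V=\{1,\dots,n\}$. Variable $i$ takes values in $\Omega_i=\{0,\dots,d_i-1\}$, where $d_i\ge2$, and we write $\Omega=\prod_i\Omega_i$. A *response function* for $i$ is a map $f_i:\Omega\to\Omega_i$ that ignores its $i$-th argument. It gives the value of $i$ when all other variables are set. A *unit* is a vector $f=(f_1,\dots,f_n)$ such that, for every intervention $set(x_A)$, the equations

$$v_A=x_A,\qquad v_i=f_i(v)\quad(i\notin A)$$

have exactly one solution. This condition permits some forms of feedback [Halpern 2000]. A *population* $\mu$ is a probability distribution on units. Its interventional distributions are the *kernels*

$$Q[S](v)=P(v_S\mid set(v_{V\setminus S}))=\mu\big(f_i(v)=v_i\text{ for all }i\in S\big).\tag{1}$$

In particular, $Q[V]$ is the observational distribution and $Q[\emptyset]=1$.

A *regime* $\xi=(\xi^1,\dots,\xi^n)\in\Omega^n$ gives each variable a setting of its own, and we write $f_A(\xi)=(f_i(\xi^i))_{i\in A}$. A *table* is a family of distributions on $\Omega$ indexed by regimes. The table of $\mu$ lists the distributions of $f_V(\xi)$. It includes cross-world terms such as $P(M_{x'}=m,\,Y_{xm}=y)$, which define natural direct effects.

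When all $\xi^i$ equal $x$ we write $f_A(x)$. These regimes make up the *single-world table*. It determines the kernels, and also the joint distribution of the natural values of all variables under any one intervention [Richardson & Robins 2013].

Joint cumulants are defined recursively by

$$E\prod_{i\in A}Y_i=\sum_{\pi}\ \prod_{B\in\pi}\operatorname{cum}(Y_i:i\in B),\tag{2}$$

where $\pi$ ranges over the partitions of $A$. They are multilinear, they add over sums of independent vectors, and they vanish when their arguments split into two independent groups [McCullagh 1987].

For nonempty $B\subseteq V$, let $\kappa_B(\mu)$ be the array with entries

$$\operatorname{cum}\big(1[f_i=e_i]:i\in B\big),$$

where each $e_i$ ranges over the response functions that are not identically zero. Put $\kappa=(\kappa_B)_B$. By Eq. (2) and inclusion-exclusion, $\mu$ and $\kappa$ are polynomial functions of each other. Every probability is therefore a polynomial in $\kappa$. We will evaluate such polynomials at arbitrary real arrays, including arrays that represent no population.

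## 3 Qualitative Theories and the Combination of Mechanisms

We identify a body of assumptions with the set of populations that satisfy it.

**Definition 3.1** A nonempty set $\mathcal T$ of populations is a *qualitative theory* if it has the following two properties.

1. *Combination.* Let $f$ and $f'$ be drawn from populations in $\mathcal T$, and let $f,f',U_1,\dots,U_n$ be mutually independent. If each $\varphi_i(a,a',u)\in\Omega_i$ is nondecreasing in $a$ and $a'$, then $\mathcal T$ contains the distribution of
$$g_i(x)=\varphi_i\big(f_i(x),f_i'(x),U_i\big),\qquad i\in V.$$

2. *Rescaling.* If $f$ is drawn from a population in $\mathcal T$ and each $\psi_j:\Omega_j\to\Omega_j$ is nondecreasing, then $\mathcal T$ contains the distribution of
$$g_i(x)=f_i\big(\psi_1(x_1),\dots,\psi_n(x_n)\big),\qquad i\in V.$$

For binary variables, combination amounts to AND, OR and independent noise, the operations of the sufficient-cause model [Rothman 1976]. Closure under non-monotone maps is allowed but not required. Variables with no natural order may therefore be ordered arbitrarily.

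Among populations in which each variable responds only to earlier ones, each of the following conditions defines a qualitative theory:

- generation by a given causal diagram with unrestricted latent variables;
- mutual independence of $f_1(x),\dots,f_n(x)$ for every $x$;
- monotonicity of $f_i$ in $x_j$, in a given direction, for all units;
- positive association of the vector $f_V(x)$ for every $x$ (see [Esary et al. 1967]);
- an upper bound on the maximal correlation between $f_i$ and $f_j$ (see [Witsenhausen 1975]).

Any intersection of qualitative theories is another one. Additivity and bounds on the number of latent states generally fail the definition. So does conditional ignorability when asserted by itself, since combining two mechanisms for a covariate can turn it into a collider. Our question about ignorability will be when it *follows* from a qualitative theory.

**Lemma 3.2** *For every qualitative theory, the variables can be numbered so that, with probability one in all its populations, $f_i$ depends only on $x_1,\dots,x_{i-1}$.*

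*Proof.* Suppose $w,w'\in\Omega$ differ only at $j$, with $w_j<w_j'$, and let $1\le r<d_j$. There is a rescaling with

$$\psi(x)=\begin{cases}w'&\text{if }x_j\ge r,\\ w&\text{otherwise.}\end{cases}\tag{3}$$

Draw $j\to i$ if $f_i(w)\ne f_i(w')$ for such a pair, with positive probability in some population of the theory. Apply (3) with $r=1$ and threshold the response of $i$. This gives a population in which, with positive probability, that response is $1[x_j\ge1]$ or its complement.

If the arrows contained a cycle, we could take one such population for each arrow of the cycle, independently. By repeated combination, each variable on the cycle could take its response from the population of its incoming arrow. With positive probability the equations around the cycle would then have zero or two solutions, a contradiction. $\square$

We use such a numbering from now on.

Say that a nonempty subset of a real vector space *fills* the space if it lies in the closure of its own interior. A polynomial that vanishes on such a set vanishes on the whole space. The image of such a set under a linear surjection fills the target.

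**Theorem 3.3** *Let $\mathcal T$ be a qualitative theory, and let $E_B$ be the linear span of $\{\kappa_B(\mu):\mu\in\mathcal T\}$. Then $\kappa(\mathcal T)$ fills $E=\bigoplus_B E_B$.*

*Proof.* Draw $f^1,\dots,f^m$ independently from $\mu_1,\dots,\mu_m\in\mathcal T$. Independently for each $i$, put $g_i=f_i^l$ with probability $t_{il}$, and put $g_i=0$ with the remaining probability. Repeated combination shows that the resulting population is in $\mathcal T$.

Given $f^1,\dots,f^m$, the indicators $1[g_i=e_i]$ at distinct variables are independent, with means $\sum_l t_{il}1[f_i^l=e_i]$. The indicators and these conditional means thus have the same moments in Eq. (2), and hence the same cumulants. Multilinearity and additivity give

$$\kappa_B(g)=\sum_{l=1}^m\Big(\prod_{i\in B}t_{il}\Big)\kappa_B(\mu_l).\tag{4}$$

Regard the right side as a polynomial map $\Phi$ from all real arrays $t$ to $E$. We choose the sources so that $\Phi$ is onto.

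For each $B$, pick finitely many populations $\mu$ whose arrays $\kappa_B(\mu)$ span $E_B$. For each such pair $(B,\mu)$, include one copy of $\mu$ for every $\sigma\in\{-1,1\}^B$ with $\prod_i\sigma_i=1$. Give that copy the weights $\sigma_i\tau_i$ for $i\in B$ and zero for $i\notin B$, where the real numbers $\tau_i$ depend on the pair. For nonempty $A\subsetneq B$ we have $\sum_\sigma\prod_{i\in A}\sigma_i=0$. These copies therefore contribute

$$2^{|B|-1}\Big(\prod_{i\in B}\tau_i\Big)\kappa_B(\mu)$$

to the summand $E_B$, and nothing to any other summand. Hence $\Phi$ is onto.

By Sard's theorem, the Jacobian of $\Phi$ has rank $\dim E$ somewhere. Its minors are polynomials, so it also has this rank at some $t$ with $t_{il}>0$ and $\sum_l t_{il}<1$. Thus $\kappa(\mathcal T)$ contains a nonempty open set $O\subseteq E$.

Finally, fix $\mu\in\mathcal T$ and $0<\epsilon<1$. By Eq. (4), $\kappa(\mathcal T)$ contains

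$$\big((1-\epsilon)^{|B|}\kappa_B(\mu)+\epsilon^{|B|}o_B\big)_B\qquad\text{for every }o\in O.$$

These points form an open set, and for fixed $o$ they tend to $\kappa(\mu)$ as $\epsilon\to0$. $\square$

## 4 The Hyperdiagram of a Theory

### 4.1 Two Kinds of Restriction

Fix a qualitative theory $\mathcal T$. A table is described by the cumulants

$$c_B(a,\xi)=\operatorname{cum}\big(1[f_i(\xi^i)=a_i]:i\in B\big),\qquad a_i\ne0,$$

which are linear functions of $\kappa_B$. Their sum over $a$ is

$$k_B(\xi)=\operatorname{cum}\big(1[f_i(\xi^i)\ge1]:i\in B\big).$$

Let $\mathcal A_B$ be the linear span of the functions $k_B$ as the population ranges over $\mathcal T$. For a singleton $B$ it contains the constants, because combination produces constant responses.

Thresholding the responses is a combination, and the indicator of a nonzero value is a difference of threshold indicators. Hence $c_B(a,\cdot)\in\mathcal A_B$. Conversely, the responses $a_i1[f_i\ge1]$ have cumulant $k_B$ at the index $a$ and cumulant zero at every other index. By Theorem 3.3, the tables of $\mathcal T$ therefore fill

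$$L=\{c:\ c_B(a,\cdot)\in\mathcal A_B\text{ for all }B\text{ and }a\},\tag{5}$$

and the arrays $k$ fill $\bigoplus_B\mathcal A_B$. The following property is the source of the graphical structure.

**Lemma 4.1** *If $B\cap B'\ne\emptyset$, $\alpha\in\mathcal A_B$ and $\alpha'\in\mathcal A_{B'}$, then $\alpha\alpha'\in\mathcal A_{B\cup B'}$.*

*Proof.* Combine two populations by taking the minimum at every variable. This multiplies the moments

$$m_A(\xi)=P\big(f_i(\xi^i)\ge1\text{ for all }i\in A\big),$$

and so defines a polynomial map $(k,k')\mapsto k''$. The map sends pairs from a filling set into $\bigoplus_A\mathcal A_A$. It consequently sends all pairs from this space into it.

Take $k_B=\alpha$ and $k_{\{i\}}=1$ for $i\notin B$, with all other entries zero. By Eq. (2), $m_A$ equals $1$ if $A\cap B=\emptyset$, equals $\alpha$ if $A\supseteq B$, and is zero otherwise. Define $k'$ in the same way from $B'$ and $\alpha'$.

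Let $A$ be a nonempty subset of $B\cup B'$. For $m_Am_A'$ to be nonzero, $A$ must contain one of $B$ and $B'$. It then meets the other and must contain that set too. So these product moments vanish except at $A=B\cup B'$, where the value is $\alpha\alpha'$. Hence $k''_{B\cup B'}=\alpha\alpha'$. $\square$

An *independence restriction* states that $f_A(\xi)$ and $f_{A'}(\xi)$ are independent, for disjoint $A$ and $A'$. An *exclusion restriction* states that $f_A(\xi)$ and $f_A(\xi')$ have the same distribution. Exclusion is thus meant in distribution, and not unit by unit.

**Theorem 4.2** *A table satisfies all the independence and exclusion restrictions that hold throughout a qualitative theory if and only if its cumulants lie in $L$. These restrictions therefore imply every polynomial identity that holds for the tables of the theory.*

*Proof.* The restrictions are polynomial identities, so they hold on $L$. Conversely, consider a table that satisfies them. By Lemma 4.1, $\mathcal A_B$ is an algebra of real functions on a finite set. It therefore consists of all functions that vanish at its common zeros and agree at any two regimes that it does not separate. We check both conditions for $c_B(a,\cdot)$.

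Suppose $\xi$ is a common zero of $\mathcal A_B$. Consider the sets $B'\subseteq B$ for which $\xi$ is not a common zero of $\mathcal A_{B'}$. They include the singletons and, by Lemma 4.1, are closed under intersecting unions. The maximal ones partition $B$ into at least two blocks. By Eq. (2), the responses of these blocks at $\xi$ are independent throughout $\mathcal T$. This restriction forces $c_B(a,\xi)=0$.

Suppose next that $\mathcal A_B$ does not separate $\xi$ and $\xi'$, and that $\alpha(\xi)=\alpha(\xi')\ne0$ for some $\alpha\in\mathcal A_B$. For nonempty $B'\subseteq B$ and $\alpha'\in\mathcal A_{B'}$ we have $\alpha\alpha'\in\mathcal A_B$, so $\alpha'(\xi)=\alpha'(\xi')$. Thus $f_B(\xi)$ and $f_B(\xi')$ have the same distribution throughout $\mathcal T$. This restriction forces $c_B(a,\xi)=c_B(a,\xi')$. $\square$

### 4.2 The Representation Theorem

On single-world regimes, rescaling reduces these restrictions to a structure that does not involve the values of the variables.

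**Definition 4.3** A *hyperdiagram* $H$ consists of a family of nonempty subsets of $V$, called *connected*, and a parent set $\mathbf{pa}(B)\subseteq V$ for each connected $B$, such that

1. singletons are connected, as is the union of two intersecting connected sets;
2. $\mathbf{pa}(B)\subseteq\mathbf{pa}(B')$ whenever $B\subseteq B'$;
3. for some numbering of $V$, every parent of every $B$ is smaller than $\max B$.

The maximal connected subsets of any $S\subseteq V$ partition it and are called its *components*. We define $\mathbf{pa}(S)$ as the union of their parent sets. Conditions 2 and 3 then hold for arbitrary nonempty sets.

An ordinary causal diagram, with bidirected arcs for latent common causes, is a special case. A set is connected when the bidirected arcs inside it join its members, and its parents are the parents of its members.

A single-world table *obeys* $H$ if, for every $S$ and $x$, the vectors $f_C(x)$ of the components $C$ of $S$ are mutually independent, and the distribution of each depends only on $x_{\mathbf{pa}(C)}$. By Eq. (2), this is equivalent to

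$$\begin{aligned}&c_B(a,x)=0&&\text{if }B\text{ is not connected},\\ &c_B(a,x)\text{ depends on }x\text{ only through }x_{\mathbf{pa}(B)}&&\text{if }B\text{ is connected.}\end{aligned}\tag{6}$$

Let $L(H)$ be the linear space defined by (6).

**Theorem 4.4** *For every qualitative theory there is exactly one hyperdiagram $H$ such that the single-world tables of the theory fill $L(H)$. Every hyperdiagram arises in this way.*

*Proof.* Restrict the functions in $\mathcal A_B$ to single-world regimes, obtaining an algebra $\mathcal A_B^\circ$ of functions on $\Omega$. Call $B$ connected if this algebra is nonzero. Let $\mathbf{pa}(B)$ be the set of coordinates on which at least one of its members depends.

The algebra is closed under composition with rescalings. If it is nonzero, a constant rescaling shows that it contains the constants. If $j\in\mathbf{pa}(B)$, the rescaling (3) shows that it contains $1[x_j\ge r]$ for every $r$. These functions generate all functions of $x_{\mathbf{pa}(B)}$. The single-world projection of (5) is therefore the space (6).

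Lemma 4.1 with $\alpha=\alpha'=1$ gives condition 1. With $\alpha'=1$ and $B\subseteq B'$ it gives condition 2. Lemma 3.2 gives condition 3. Uniqueness holds because a filling set spans $L(H)$, and $L(H)$ determines $H$.

Conversely, given $H$, let $\mathcal T_H$ contain all populations that respect the numbering and obey $H$. Both closure operations preserve these conditions. It remains to show that every connected set and every parent of $H$ is needed for $\mathcal T_H$.

Take a connected $B$ with $b=\max B$, and take $j\in\mathbf{pa}(B)$. Let the responses $f_i$, $i\ne b$, be independent fair bits that ignore $x$, and put

$$f_b(x)=1[x_j\ge1]+\sum_{i\in B\setminus b}f_i\pmod 2.$$

On any set that does not contain $B$, the responses are independent and their distribution is free of $x$. The responses outside $B$ are independent of those in $B$. So the population obeys $H$. Its cumulant $c_B$ is nonzero and depends on $x_j$. If $B$ has no parents and is not a singleton, omit the indicator. $\square$

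For the latent-variable model of an ordinary diagram, $H$ is that diagram. Indeed, the model obeys the diagram, each arrow or bidirected arc can be made effective by itself, and conditions 1 and 2 supply the rest.

**Corollary 4.5** *A polynomial identity among single-world probabilities holds throughout a qualitative theory if and only if it holds for every single-world table that obeys its hyperdiagram. Otherwise it fails on a dense open subset of the theory.*

Observed conditional independencies are such identities. So is the ignorability condition $Y_x\perp\!\!\!\perp X\mid S_x$, where $S_x=S$ for covariates unaffected by the treatment $X$. Thus, whenever a qualitative theory justifies ignorability, its hyperdiagram alone already does so. This is our version of Pearl's conjecture.

## 5 Identification in a Qualitative Theory

### 5.1 Two Rules

Fix a qualitative theory $\mathcal T$ with hyperdiagram $H$, and a family $\mathcal Z$ of subsets of $V$. The *data* are the kernels $Q[V\setminus Z]$ for $Z\in\mathcal Z$. Each comes from a study that sets $Z$ to all its values and records all other variables. Non-experimental data correspond to $\mathcal Z=\{\emptyset\}$. A population is *positive* if all entries of its data are positive.

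Call $j\in S$ a *sink* of $S$ if $j\notin\mathbf{pa}(S)$. The distribution of $f_S(v)$ is then free of $v_j$, so Eq. (1) gives

$$Q[S\setminus j]=\sum_{v_j}Q[S].\tag{7}$$

The last member of any set is a sink. Hence Eq. (7) yields the kernels of the initial segments $S_{\le i}$ and $S_{<i}$.

Independence gives $Q[S]=\prod_C Q[C]$, the product running over the components of $S$. It also gives $Q[S_{\le i}]=Q[C_{\le i}]\,Q[(S\setminus C)_{\le i}]$ for each component $C$. When $Q[S]$ is positive, a telescoping product yields

$$Q[C]=\prod_{i\in C}\frac{Q[S_{\le i}]}{Q[S_{<i}]}.\tag{8}$$

For ordinary diagrams, (7) and (8) are the rules of [Tian & Pearl 2002]. Call a set *reachable* if it can be obtained from some $V\setminus Z$, $Z\in\mathcal Z$, by deleting sinks and passing to components. The data of a positive population determine all its reachable kernels.

### 5.2 Completeness

**Definition 5.1** A *quantity* is a ratio of polynomials in $\mu$ whose denominator does not vanish identically on $\mathcal T$. It is *identified* if it has the same value at any two positive populations of $\mathcal T$ that have the same data and at which it is defined.

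Quantities include all probabilities and conditional probabilities of counterfactual events, however many worlds they involve. The next lemma, proved in Appendix I, separates what the data reveal from what they leave free.

**Lemma 5.2** *There is a polynomial bijection $\kappa\mapsto(\theta,\eta)$ from $E$ onto a Euclidean space, with polynomial inverse, such that $\theta$ is a linear function of the reachable kernels and every reachable kernel is a polynomial in $\theta$. The function $\theta$ depends only on $H$ and $\mathcal Z$.*

In particular, two positive populations have the same data exactly when they have the same $\theta$.

**Theorem 5.3** *For every qualitative theory, every $\mathcal Z$ and every quantity $R$, exactly one of the following holds.*

1. *$R$ is identified, and is a rational function of the reachable kernels.*
2. *For every population in a dense open subset of the theory, the values of $R$ compatible with its data include an interval of positive length.*

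*If $R$ is a function of the table, the alternative is decided by the independence and exclusion restrictions of the theory. If $R$ is a function of the single-world table, it is decided by the hyperdiagram.*

*Proof.* Write $R=N(\theta,\eta)/M(\theta,\eta)$. If all its derivatives in $\eta$ vanish identically, then $N(\theta,\eta)M(\theta,\eta')=N(\theta,\eta')M(\theta,\eta)$ identically. This gives the first alternative.

Otherwise, $R$ has a nonzero derivative in $\eta$ outside a proper algebraic subset of $E$. The populations that are not positive also lie in a proper algebraic subset, since independent uniform responses belong to $\mathcal T$. Remove both subsets from the interior of $\kappa(\mathcal T)$. By Theorem 3.3, what remains is open and dense in $\kappa(\mathcal T)$. At any remaining point, a small change of $\eta$ stays in the theory, preserves the data, and moves $R$ through an interval.

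If $R$ is a function of the table, both $R$ and $\theta$ factor through the projection of $E$ onto $L$. The question can then be decided on $L$, which the restrictions determine by Theorem 4.2. For single-world quantities, the same argument applies to $L(H)$. $\square$

For causal effects the decision is combinatorial. Let $X$ and $Y$ be disjoint, with $Y$ nonempty. Starting from $V\setminus X$, delete sinks outside $Y$ until none is left, and call the result $Y^*$. Eq. (7) gives

$$P(y\mid set(x))=\sum_{v_{Y^*\setminus Y}}\ \prod_{C}Q[C],\tag{9}$$

where $C$ ranges over the components of $Y^*$. Appendix II proves the following criterion.

**Theorem 5.4** *For every qualitative theory, every $\mathcal Z$ and any values $x,y$, the following are equivalent.*

1. *$P(y\mid set(x))$ is identified.*
2. *Every component of $Y^*$ is reachable, so that Eqs. (7)-(9) compute the effect.*
3. *For every component $C$ of $Y^*$ there is a $Z\in\mathcal Z$, disjoint from $C$, such that no connected set $F$ with $C\subsetneq F\subseteq V\setminus Z$ has all its sinks in $C$.*

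Strengthening one qualitative theory to another can thus identify a new causal effect only by changing the hyperdiagram. Monotonicity, signs of confounding and cross-world independence have no other way of doing so.

Nor does any new type of formula appear. Consider the ordinary diagram that keeps only the parents of singletons and the connected pairs of $H$. Every sink for $H$ is a sink there, and every component for $H$ is a union of components there. Each formula of Theorem 5.4 is therefore derivable for that diagram too.

Hyperdiagrams are nevertheless needed to state the conditions. On three variables, let the connected sets be the singletons and $\{1,2,3\}$. Let $1$ be the only parent of $\{2\}$, $\{3\}$ and $\{1,2,3\}$. In $\mathcal T_H$ the responses are pairwise independent, and the rules give

$$P(v_2,v_3\mid set(v_1))=P(v_2\mid v_1)\,P(v_3\mid v_1).$$

Any ordinary diagram obeyed by this theory must contain $1\to2$, $1\to3$ and a bidirected arc at $1$. In such a diagram the effect is not identified from non-experimental data.

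### 5.3 Related Topics

The equivalence of structural and counterfactual models was made precise in [Galles & Pearl 1998, Halpern 2000, Ibeling & Icard 2023]. Those results translate individual models and the logics that describe them. [Sadeghi & Soo 2023] attach a graph to a single family of interventional distributions that satisfies suitable axioms. Theorem 4.4 concerns whole classes of models, and shows that the structure it extracts accounts for all their single-world polynomial equalities.

The closest earlier result is that of [Evans 2018]: the observed margin of a given discrete latent-variable diagram has the same dimension as its nested Markov model. His proof also uses small perturbations of independence. Theorem 4.4 and Lemma 5.2 give the analogous conclusion without a given diagram. The coordinates $\theta$ play the role of the head-and-tail parameters of [Evans & Richardson 2019].

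For the latent-variable model of an ordinary diagram, the obstruction $F$ in Theorem 5.4 is the hedge of [Shpitser & Pearl 2006]. In that case the criterion is due to them and to [Huang & Valtorta 2006], and for several experiments to [Lee et al. 2019, Kivva et al. 2022]. What is new is its completeness for every qualitative theory.

Several ingredients have precedents. Abstract connectedness was used to describe marginal independence in [Matúš 1994]; see also [Drton & Richardson 2008, Boege et al. 2022]. Cumulants serve as coordinates for discrete models in [Sturmfels & Zwiernik 2013]. Closure under local operations has been used to study sets of correlations in physics [Allcock et al. 2009]. Lemma 3.2 is akin to the observation that products of processes with conflicting causal orders can be inconsistent [Jia & Sakharwade 2018].

## 6 Relation to Pearl's Transformation Formula

[Pearl 1995] presents a diagram as a transformation from the observational distribution to the interventional ones. For a complete directed acyclic graph, and for the front-door diagram, this transformation applies to every positive distribution. We can now list all transformations with this property that a qualitative theory can produce. The proof is in Appendix III.

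**Theorem 6.1** *Suppose that a qualitative theory realizes every positive distribution $P$ on $\Omega$ as an observational distribution, and identifies every kernel from non-experimental data. Then there are a numbering of $V$ and a partition into blocks $K$ such that, for all positive populations and all $S$,*

$$P(v_S\mid set(v_{V\setminus S}))=\prod_K\Big[\sum_{v_{K\setminus S}}\ \prod_{i\in K}P(v_i\mid v_1,\dots,v_{i-1})\Big].\tag{10}$$

*Each summation binds its variables only inside its own bracket. Every numbering and partition arise from some such theory.*

With singleton blocks, Eq. (10) is the truncated product. With the order $X,Z,Y$ and the blocks $\{X,Y\}$ and $\{Z\}$, it gives

$$P(z,y\mid set(x))=P(z\mid x)\sum_{x'}P(x')P(y\mid x',z),$$

whose sum over $z$ is the front-door formula.

## 7 Example: Partial Compliance

### 7.1 The problem

Let $Z$, $D$ and $Y$ now denote the binary assignment, treatment and response of the trial in [Pearl 1995, Section 7]. Its diagram is $Z\to D\to Y$, with a latent common cause of $D$ and $Y$.

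Take any qualitative theory contained in this model that still has $D\in\mathbf{pa}(\{Y\})$ and still has $\{D,Y\}$ connected. The only sink of $\{D,Y\}$ is $Y$. By Theorems 5.3 and 5.4, the trial data leave $P(y\mid set(d))$ unidentified on a dense open subset of the theory. Sharp bounds can collapse to a point [Balke & Pearl 1997], but in every such theory the bounds on $P(y\mid set(d))$ do so only on a nowhere dense set.

### 7.2 Remarks

Three known identification results for this trial mark the limits of our theorems.

First, suppose that $P(d\mid z_1,u)-P(d\mid z_0,u)$ does not depend on the latent variable $u$. Then

$$P(y\mid set(d))=\frac{P(d,y\mid z_1)-P(d,y\mid z_0)}{P(d\mid z_1)-P(d\mid z_0)}$$

whenever the denominator is nonzero [Pearl 1995, Wang & Tchetgen Tchetgen 2018]. This assumption survives rescaling and the random selection used in Eq. (4), but not the taking of minima. It lets $c_{\{D\}}$ depend on $z$ while $c_{\{D,Y\}}$ is nonzero and free of $z$, which Lemma 4.1 forbids. So combination cannot be weakened to random selection.

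Second, the effect of treatment on the treated is identified if no unassigned subject can obtain the treatment [Pearl 1995]. This assumption does not survive added noise, and it makes the data non-positive.

Third, the absence of defiers does define a qualitative theory, and it identifies the effect among compliers [Imbens & Angrist 1994]. That quantity reads $f_D$ at two settings at once, so it is not a function of the table. The model that allows defiers has the same spaces $\mathcal A_B$ and does not identify it. The last two assertions of Theorem 5.3 therefore cannot be extended to all quantities.

## 8 Conclusions

For finite-valued variables, assumptions that survive combination and rescaling determine a hyperdiagram, whether or not they were stated graphically. The hyperdiagram accounts for all their single-world polynomial equalities. It also decides which causal effects can be identified from positive, fully recorded studies, and two familiar rules compute those effects.

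Further qualitative assumptions that leave the hyperdiagram unchanged can still narrow bounds and identify cross-world quantities. To identify an additional causal effect from the same positive data, an assumption must either remove part of the hyperdiagram or fail one of the two closure properties.

## BIBLIOGRAPHY

Allcock, J., Brunner, N., Linden, N., Popescu, S., Skrzypczyk, P. and Vértesi, T. (2009) Closed sets of nonlocal correlations. *Physical Review A*, **80**, 062107.

Balke, A. and Pearl, J. (1997) Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, **92**, 1171-1176.

Boege, T., Petrović, S. and Sturmfels, B. (2022) Marginal independence models. *Proceedings of ISSAC 2022*.

Drton, M. and Richardson, T.S. (2008) Binary models for marginal independence. *Journal of the Royal Statistical Society*, Series B, **70**, 287-309.

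Esary, J.D., Proschan, F. and Walkup, D.W. (1967) Association of random variables, with applications. *Annals of Mathematical Statistics*, **38**, 1466-1474.

Evans, R.J. (2018) Margins of discrete Bayesian networks. *Annals of Statistics*, **46**, 2623-2656.

Evans, R.J. and Richardson, T.S. (2019) Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, **25**, 848-876.

Galles, D. and Pearl, J. (1998) An axiomatic characterization of causal counterfactuals. *Foundations of Science*, **3**, 151-182.

Halpern, J.Y. (2000) Axiomatizing causal reasoning. *Journal of Artificial Intelligence Research*, **12**, 317-337.

Huang, Y. and Valtorta, M. (2006) Pearl's calculus of intervention is complete. *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence*.

Ibeling, D. and Icard, T. (2023) Comparing causal frameworks: Potential outcomes, structural models, graphs, and abstractions. arXiv:2306.14351.

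Imbens, G.W. (2020) Potential outcome and directed acyclic graph approaches to causality: Relevance for empirical practice in economics. *Journal of Economic Literature*, **58**, 1129-1179.

Imbens, G.W. and Angrist, J.D. (1994) Identification and estimation of local average treatment effects. *Econometrica*, **62**, 467-475.

Jia, D. and Sakharwade, N. (2018) Tensor products of process matrices with indefinite causal structure. *Physical Review A*, **97**, 032110.

Kivva, Y., Mokhtarian, E., Etesami, J. and Kiyavash, N. (2022) Revisiting the general identifiability problem. *Proceedings of the 38th Conference on Uncertainty in Artificial Intelligence*.

Lee, S., Correa, J.D. and Bareinboim, E. (2019) General identifiability with arbitrary surrogate experiments. *Proceedings of the 35th Conference on Uncertainty in Artificial Intelligence*.

Matúš, F. (1994) Stochastic independence, algebraic independence and abstract connectedness. *Theoretical Computer Science*, **134**, 455-471.

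McCullagh, P. (1987) *Tensor Methods in Statistics*, Chapman and Hall, London.

Pearl, J. (1995) From Bayesian networks to causal networks, in *Mathematical Models for Handling Partial Knowledge in Artificial Intelligence* (eds G. Coletti, D. Dubois and R. Scozzafava), Plenum Press, New York.

Richardson, T.S. and Robins, J.M. (2013) Single world intervention graphs (SWIGs). *Working Paper 128*, Center for Statistics and the Social Sciences, University of Washington.

Rothman, K.J. (1976) Causes. *American Journal of Epidemiology*, **104**, 587-592.

Sadeghi, K. and Soo, T. (2023) Axiomatization of interventional probability distributions. arXiv preprint.

Shpitser, I. and Pearl, J. (2006) Identification of joint interventional distributions in recursive semi-Markovian causal models. *Proceedings of the 21st National Conference on Artificial Intelligence*.

Sturmfels, B. and Zwiernik, P. (2013) Binary cumulant varieties. *Annals of Combinatorics*, **17**, 229-250.

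Tian, J. and Pearl, J. (2002) On the testable implications of causal models with hidden variables. *Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence*.

Wang, L. and Tchetgen Tchetgen, E. (2018) Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *Journal of the Royal Statistical Society*, Series B, **80**, 531-550.

Witsenhausen, H.S. (1975) On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, **28**, 100-113.

## Appendix I (Proof of Lemma 5.2)

The kernels depend on $\kappa$ only through the linear surjection $E\to L(H)$. Split this surjection and place linear coordinates for its null space in $\eta$. It remains to construct coordinates on $L(H)$. Eq. (7) and the factorization of $Q[S]$ over components are polynomial identities, so they hold on all of $L(H)$.

Let $B$ be connected. Extend $c_B(a,x)$ to indices $a$ with zero entries by requiring its sum over each $a_i$ to vanish. Then $c_B$ ranges freely over all functions of $(a_B,x_{\mathbf{pa}(B)})$ with this property. Eqs. (1) and (2) give

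$$Q[B]=\Delta_Bc_B+p_B,\qquad(\Delta_Bc_B)(v)=c_B(v_B,v),\tag{11}$$

where $p_B$ is a polynomial in the cumulants of proper subsets of $B$. For $B=\{i\}$ it is the fixed function $1[v_i=0]$.

Let $\mathcal G_B$ be the space of functions of $v_{B\cup\mathbf{pa}(B)}$ whose sum over each sink of $B$ is zero. Clearly $\Delta_B$ maps into $\mathcal G_B$. It is onto, because $g\in\mathcal G_B$ is the image of

$$c_B(a,x)=g\big(a_{B\setminus\mathbf{pa}(B)},\,x_{\mathbf{pa}(B)}\big)\prod_{j\in B\cap\mathbf{pa}(B)}\frac{d_j1[a_j=x_j]-1}{d_j-1}.$$

Let $\Pi_B$ be the projection onto $\mathcal G_B$ that subtracts, for each sink $j$ in turn, the uniform average over $v_j$. Let $N_B$ be any linear projection onto the null space of $\Delta_B$. For connected $B$, define

$$\begin{aligned}&\theta_B=\Pi_BQ[B],\quad\eta_B=N_Bc_B&&\text{if }B\text{ is reachable},\\ &\eta_B=c_B&&\text{otherwise.}\end{aligned}$$

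In the first case $\theta_B=\Delta_Bc_B+\Pi_Bp_B$, and $(\Delta_B,N_B)$ is a linear isomorphism onto $\mathcal G_B\oplus\ker\Delta_B$. We can therefore solve for the $c_B$ in order of increasing size. The change of coordinates is a polynomial bijection with polynomial inverse. Moreover, $c_B$ depends only on the new coordinates indexed by subsets of $B$.

We finally show, by induction on $|S|$, that every reachable kernel $Q[S]$ is a polynomial in $\theta$. The empty set is trivial. If $S$ has several components, they are smaller reachable sets and $Q[S]$ is the product of their kernels.

If $S$ is connected, expand $\Pi_S$ and apply Eq. (7). A sink remains a sink when other variables are deleted, so

$$\theta_S=\sum_{J}\frac{(-1)^{|J|}}{\prod_{j\in J}d_j}\,Q[S\setminus J],$$

where $J$ ranges over the sets of sinks of $S$. The term $J=\emptyset$ is $Q[S]$. All other terms belong to smaller reachable sets, which completes the induction. $\square$

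## Appendix II (Proof of Theorem 5.4)

Statement 2 implies statement 1 by Eqs. (7)-(9).

Now suppose that the effect is identified and that a component $C_0$ of $Y^*$ is not reachable. By the proof of Theorem 5.3, the polynomial (9) does not depend on $\eta$ anywhere on $E$.

Change $\eta_{C_0}=c_{C_0}$ while fixing all other coordinates of Appendix I. This changes $c_B$ only for $B\supseteq C_0$. The kernels of the other components stay fixed, and by Eq. (11) we can add any $g_{C_0}\in\mathcal G_{C_0}$ to $Q[C_0]$. Hence

$$\sum_{v_{Y^*\setminus Y}}g_{C_0}\prod_{C\ne C_0}Q[C]=0\qquad\text{on all of }L(H).$$

Return to the cumulant coordinates. Changing $c_C$ alone adds an arbitrary element of $\mathcal G_C$ to $Q[C]$ and leaves the other factors fixed. Taking differences for one component at a time gives

$$\sum_{v_{Y^*\setminus Y}}\ \prod_Cg_C=0\qquad\text{for all }g_C\in\mathcal G_C.\tag{12}$$

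Choose $w\in\Omega$ that extends $(x,y)$, hold the unsummed coordinates at $w$, and take

$$g_C(v)=\prod_{j\in\mathbf{pa}(C)}1[v_j=w_j]\prod_{j\in C\setminus\mathbf{pa}(C)}\Big(1[v_j=w_j]-\frac1{d_j}\Big).$$

No member of $Y^*\setminus Y$ is a sink of $Y^*$, so each is a parent of some component. Only the term $v=w$ survives in (12), and it is a product of positive numbers $1-1/d_j$. This contradiction shows that statement 1 implies statement 2.

To compare statements 2 and 3, fix a connected $C\subseteq V\setminus Z$. Suppose that a connected $F$ with $C\subsetneq F\subseteq V\setminus Z$ has all its sinks in $C$. Consider a derivation from $V\setminus Z$ that retains $C$. Passing to a component retains $F$, because $F$ is connected. Deleting a sink outside $C$ also retains $F$, because a sink that belonged to $F$ would be a sink of $F$. So $C$ is never reached from $V\setminus Z$.

Suppose instead that no such $F$ exists. Starting from $V\setminus Z$, repeatedly delete sinks outside $C$ and pass to the component containing $C$. The process ends at a connected superset of $C$ whose sinks all lie in $C$, and this set must be $C$. $\square$

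## Appendix III (Proof of Theorem 6.1)

Take $\mathcal Z=\{\emptyset\}$. Theorem 5.4, with $Y=B$ and $X=V\setminus B$, shows that every connected set $B$ is reachable. We claim that $B\cap\mathbf{pa}(B)=\emptyset$.

Suppose that $j\in B\cap\mathbf{pa}(B)$. Then $A=B\setminus j$ is nonempty. Put $s(a)=1[a=0]-1[a=1]$, and choose a positive distribution $p$ on $\Omega_j$ with $p(0)=3/4$. Take a population of the theory whose observational distribution is

$$P(v)=p(v_j)\Big(\prod_{i\ne j}\frac1{d_i}\Big)\Big(1+\frac12\prod_{i\in A}s(v_i)\Big).$$

Under $P$, each variable outside $A$ is independent of all the others. The marginal $P_S$ is a product distribution whenever $S\not\supseteq A$.

We show by induction along a derivation that every reachable $S$ has $Q[S]=P_S$ and either contains $B$ or does not contain $A$. This holds for $S=V$.

- If $S\not\supseteq A$, both rules return marginals of the product distribution $P_S$.
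- If $S\supseteq B$, then $j$ is not a sink. Deleting a sink therefore either keeps $B$ or removes a member of $A$, and Eq. (7) returns a marginal.
- If $S\supseteq B$, a component $C$ either contains $B$ or misses it. It is then independent of $S\setminus C$ under $P$, and Eq. (8) returns $P_C$.

It follows that $A$ is not reachable, and hence not connected. Its components are reachable proper subsets of $A$, so their kernels are uniform. Writing $u=\prod_{i\in A}1/d_i$, we obtain

$$Q[A](0)=u,\qquad Q[B](0)=P_B(0)=\tfrac98u.$$

But Eq. (1) requires $Q[B]\le Q[A]$. This proves the claim.

Let the blocks $K$ be the components of $V$. By the claim, every member of $K$ is a sink of $K$, so $Q[S\cap K]=\sum_{v_{K\setminus S}}Q[K]$. Independence of the blocks gives $Q[S]=\prod_KQ[S\cap K]$. Eq. (8) gives $Q[K]=\prod_{i\in K}P(v_i\mid v_1,\dots,v_{i-1})$. Together these prove Eq. (10).

Conversely, fix a numbering and a partition. Consider all populations in which the response functions of different blocks are mutually independent and each $f_i$ depends only on earlier variables outside its own block. They form a qualitative theory, and the calculation of the preceding paragraph gives Eq. (10) for them.

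To realize a positive $P$, take independent uniform variables $U_i$. Define $f_i(x)$ recursively as the $U_i$-quantile of $P(v_i\mid w_1,\dots,w_{i-1})$, where $w_l=f_l(x)$ if $l$ is in the block of $i$, and $w_l=x_l$ otherwise. This population belongs to the theory, and its observational distribution is $P$. $\square$
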